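\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\calA{\mathcal A}
\def\calC{\mathcal C}
\def\calN{\mathcal N}
\def\calR{\mathcal R}
\def\calT{\mathcal T}
\def\one{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[Heat networks under positive boundary controls]{Heat networks under positive boundary controls:\\ a parity condition and a cubic law in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study heat equations on finitely many rods, coupled in Robin conditions by a real matrix and driven by nonnegative boundary controls. We ask which networks are approximately controllable, and how fast. With a single input, given rods can be wired into an approximately controllable network if and only if each diffusivity occurs an even number of times. For every network with one nonzero input, the best worst-case residual $E(T)$ at time $T$ is at least $\exp(-C(1+T)^3)$.

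For identical rods of diffusivity $c$ and any number of inputs, let $\theta$ be the minimal time of controllability by positive controls of the finite-dimensional system formed by the coupling and input matrices. If $0<\theta<\infty$, we prove that $\log E(T)\sim-4\pi^2c^3T^3/(3\theta^2)$. If $\theta=0$, the network is null controllable in any time. Finally, for rings with one negative coupling and a common absorption rate, we find the order of $-\log E(T)$ in the controllable case. It is a power of $T$, and every rational exponent in $(1,3]$ occurs.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the heat conduction network
\begin{equation}\label{net}
\begin{cases}
\partial_tz(t,x)=c\,\partial_{xx}z(t,x)-qz(t,x),& t>0,\ x\in(0,1),\\
\partial_xz(t,0)=0,\quad \partial_xz(t,1)=\B z(t,0)+Ku(t),& t>0,\\
z(0,\cdot)=h\in X:=L^2(0,1)^M,
\end{cases}
\end{equation}
of El Gantouh \cite[Section 5.2]{El}. Here $c=\diag(c_j)$ with $c_j>0$, $q=\diag(q_j)$ with $q_j\in\R$, and the matrices $\B\in\R^{M\times M}$ and $K\in\R^{M\times n}$ may have entries of either sign. The control is \emph{positive}, meaning that $u(t)\in\R^n_+$. The state is not constrained. We write $z(T)=\calT(T)h+\Phi_Tu$ and $\calR_T:=\Phi_TL^2(0,T;\R^n_+)$, and we use two notions.
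\begin{itemize}
\item[1.] As in \cite{El}, the network is \emph{approximately controllable with respect to positive controls} if $\bigcup_{T>0}\calR_T$ is dense in $X$.
\item[2.] The \emph{residual} at time $T$ is
$$
E(T):=\sup_{\|h\|\le1}\ \inf_{u\ge0}\ \|\calT(T)h+\Phi_Tu\|.
$$
No bound is placed on the size of $u$. Thus $E(T)=0$ if $\calR_T$ is dense, and also if positive controls steer every state to zero in time $T$.
\end{itemize}
According to \cite[Lemma 5.5]{El}, a directed path of three rods is not approximately controllable by a positive control at its first node. Can a different wiring repair this? If so, the first notion lets the time grow with the required accuracy. How fast must it grow?

In finite dimensions, controllability by positive controls was characterized by Saperstone and Yorke \cite{SY} and by Brammer \cite{Br}, and it then holds in a uniform time. Spectral criteria in infinite dimensions, with free final time, go back to work such as that of Son \cite{Son}. Loh\'eac, Tr\'elat and Zuazua \cite{LTZ,LTZ2} showed that positivity forces a waiting time for the heat equation and for finite-dimensional systems; see also \cite{PZ} for semilinear equations. For controls of either sign, boundary-coupled heat cascades are studied in \cite{LPT}. To our knowledge, the relation between time and accuracy has not been determined for a parabolic system that positive controls can steer only approximately.

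We obtain the following results.
\begin{itemize}
\item[(i)] With one input, a controllable wiring exists exactly when the diffusivities come in equal pairs. In particular, no wiring of three rods works. Moreover, $E(T)\ge\exp(-C(1+T)^3)$ for every wiring with $K\neq0$ (Theorem \ref{T1}).
\item[(ii)] For identical rods and any number of inputs, a controllable network is either null controllable in every time, or $T^{-3}\log E(T)$ has an explicit negative limit (Theorem \ref{T2}).
\item[(iii)] For controllable rings with one negative coupling and equal $q_j$, the exponent $3$ is replaced by a number determined by the resonances between the diffusivities (Theorem \ref{T3}).
\end{itemize}

The mechanism is as follows. For identical rods, the high modes split into clusters with decay rates near $c\pi^2k^2$. Each cluster is almost a copy of the system $\dot\xi=\B\xi+Ku$, rescaled and run forward or backward in time. A signed control can cancel all clusters at once. A positive control has to treat them one after another, because the logarithm of its Laplace transform is convex and each cancellation uses up a fixed amount of its slope. The decay rate available at time $t$ is therefore of order $t^2$. Relations between the zeros of such transforms and the spread of the measure are classical in probability; see \cite{EF} and the references there.

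Section \ref{S2} states the main results. Section \ref{S3} covers well-posedness and the frequency domain tools, and Section \ref{S4} contains the proofs. Rings are treated in Section \ref{S5}. Two technical lemmas are proved in the Appendix.

\section{Main results}\label{S2}

The first result concerns arbitrary rods and a single input.

\begin{theorem}\label{T1}
Let $n=1$, and let $c_j>0$ and $q_j\in\R$ be given.
\begin{itemize}
\item[(i)] There exist $\B$ and $K$ for which \eqref{net} is approximately controllable with respect to positive controls if and only if every value in the list $c_1,\dots,c_M$ occurs an even number of times.
\item[(ii)] For every $\B$ and every $K\ne0$ there is $C>0$ such that
$$
E(T)\ge\exp\big(-C(1+T)^3\big),\qquad T>0.
$$
In particular, no $\calR_T$ is dense, and there is no time in which \eqref{net} is null controllable by positive controls.
\end{itemize}
\end{theorem}

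To state the second result, put
$$
\theta:=\inf\Big\{\tau>0:\ \Big\{\int_0^\tau e^{t\B}Ku(t)\,dt:\ u\ge0\Big\}=\R^M\Big\}\in[0,\infty].
$$
The cones in this formula increase with $\tau$. By Brammer's theorem \cite{Br}, $\theta<\infty$ if and only if $(\B,K)$ satisfies the Kalman rank condition and $\B$ has no real left eigenvector $\ell$ with $\ell K\ge0$.

\begin{theorem}\label{T2}
Let $n\ge1$, and let $c_j=c$ and $q_j=q$ for all $j$. Then \eqref{net} is approximately controllable with respect to positive controls if and only if $\theta<\infty$. Moreover:
\begin{itemize}
\item[(i)] If $\theta=0$, a positive control steers any initial state exactly to zero in any time $T>0$.
\item[(ii)] If $0<\theta<\infty$, then $E(T)>0$ for all $T$, and
\begin{equation}\label{cubic}
\lim_{T\to\infty}\frac{\log E(T)}{T^3}=-\frac{4\pi^2c^3}{3\theta^2}.
\end{equation}
\item[(iii)] If $\theta=\infty$, then $E(T)\ge e^{-C(1+T)}$ for some $C>0$ and all $T>0$.
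\end{itemize}
\end{theorem}

\begin{remark}
In case (ii), the time needed for accuracy $\varepsilon$ is asymptotic to
$$
\frac1c\Big(\frac{3\theta^2}{4\pi^2}\log\frac1\varepsilon\Big)^{1/3}\qquad(\varepsilon\to0).
$$
Each lower bound on $E(T)$ in this paper is proved for one initial state that does not depend on $T$.
\end{remark}

\section{Well-posedness and frequency domain tools}\label{S3}

With respect to the equivalent inner product $\sum_jc_j^{-1}\int z_jw_j$, the system \eqref{net} is associated with the form
$$
\sum_j\int_0^1\big(z_j'w_j'+c_j^{-1}q_jz_jw_j\big)\,dx-\B z(0)\cdot w(1),\qquad z,w\in H^1(0,1)^M.
$$
By the trace inequality, this form satisfies G\aa rding's inequality. Hence $\calT$ is an analytic semigroup whose generator $\calA$ has compact resolvent. For $u\in L^2$ there is a unique solution in $C([0,T];X)\cap L^2(0,T;H^1)$, and $\|\Phi_T\|$ grows at most exponentially in $T$.

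For $s\in\C$, let $r_j^2=(s+q_j)/c_j$ and define the entire functions
$$
\varphi_j(s):=r_j\sinh r_j,\qquad \varphi:=\diag(\varphi_j),\qquad \Delta:=\varphi-\B,\qquad \calC(s):=\diag\big(\cosh(r_j\,\cdot)\big).
$$
The eigenvalues of $\calA$ are the zeros of $\det\Delta$. If $h=0$, the Laplace transforms satisfy $\hat z=H\hat u$ for large $\re s$, where
$$
H(s):=\calC(s)\Delta(s)^{-1}K.
$$
This is the operator $D_s(I-\Gamma D_s)^{-1}K$ of \cite{El}. Next, put
$$
Z_j(t,s):=c_j^{-1}\int_0^1\cosh\big(r_j(1-x)\big)z_j(t,x)\,dx.
$$
Two integrations by parts give
\begin{equation}\label{Z}
\partial_tZ(t,s)=sZ(t,s)+Ku(t)-\Delta(s)z(t,0).
\end{equation}

The zero set of $\varphi_j$ is $\calN_j:=\{-q_j-c_j\pi^2k^2:\ k\ge0\}$. We set
$$
\calN:=\bigcup_j\calN_j,\qquad d(s):=\dist(s,\calN),\qquad R:=1+10\|\B\|\max_jc_j.
$$
The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{est}
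\begin{itemize}
\item[(i)] We have $|\varphi_j(s)|\ge\dist(s,\calN_j)/(5c_j)$.
\item[(ii)] If $d(s)\ge R$, then $\|\B\varphi(s)^{-1}\|\le\frac12$, the matrix $\Delta(s)$ is invertible, and $\|\calC(s)\Delta(s)^{-1}\|\le Cd(s)^{-1/2}$.
\item[(iii)] On each half-strip $\{\re s\le b,\ |\im s|\le b\}$, the functions $\varphi_j'(s)$, $(1+|s|)^{-1/2}\varphi_j(s)$ and $\cosh(r_jx)$, $0\le x\le1$, are uniformly bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k$ be an integer nearest to $\im r/\pi$. Since $|\sinh r|^2=\sinh^2\re r+\sin^2\im r$, we have $|\sinh r|\ge\frac2\pi|r-i\pi k|$. Also $|r+i\pi k|\le3|r|$. Thus $|r\sinh r|\ge\frac15|r^2+\pi^2k^2|$, which is (i).

For (ii), use (i), the identity $\Delta^{-1}=\varphi^{-1}(I-\B\varphi^{-1})^{-1}$, and
$$
\frac{|\cosh(r_jx)|}{|\varphi_j|}\le\frac{1+|\sinh r_j|}{|\varphi_j|}=\frac1{|\varphi_j|}+\frac1{|r_j|},\qquad |r_j|^2\ge\frac{d(s)}{c_j}.
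$$
For (iii), note that $\re r_j$ is bounded on the half-strip and that $2c_j\varphi_j'=\cosh r_j+r_j^{-1}\sinh r_j$.
\end{proof}

The following test is of the type found in \cite{Br,Son}. We give a direct proof, which needs no basis of eigenvectors.

\begin{proposition}\label{test}
The network \eqref{net} is approximately controllable with respect to positive controls if and only if both of the following conditions hold.
\begin{itemize}
\item[{\bf(F1)}] For $s\in\C$, no complex row $\ell\ne0$ satisfies $\ell\Delta(s)=0$ and $\ell K=0$.
\item[{\bf(F2)}] For $s\in\R$, no real row $\ell\ne0$ satisfies $\ell\Delta(s)=0$ and $\ell K\ge0$.
\end{itemize}
If one of them fails, then $E(T)\ge e^{-C(1+T)}$.
\end{proposition}

\begin{proof}
Suppose that $(s,\ell)$ violates (F1) or (F2). By \eqref{Z}, the quantity $\ell Z(T,s)-e^{sT}\ell Z(0,s)$ is zero in the first case and nonnegative in the second. Since $z\mapsto\ell Z$ is a nonzero bounded functional, this gives the necessity and the last assertion.

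Now assume (F1) and (F2). The cone $\bigcup_T\calR_T$ is convex, so it suffices to show that any $\psi\in X$ which is nonnegative on it vanishes. We have $\langle\Phi_Tu,\psi\rangle=\int_0^Tg(T-t)u(t)\,dt$ with a row function $g\ge0$. For large $\re s$,
$$
\hat g=wK,\qquad\text{where}\quad w:=p\Delta^{-1},\quad p_j(s):=\int_0^1\psi_j(x)\cosh(r_jx)\,dx.
$$
The row $w$ is meromorphic and $w\Delta$ is entire. So at a pole $s_0$ of $w$, of order $l$, the leading Laurent coefficient $\ell$ satisfies $\ell\Delta(s_0)=0$.

Let $s_0$ be the largest of the abscissae of convergence of the components of $\hat g$. By Landau's theorem \cite[Chapter II, Theorem 5b]{Wi}, a finite abscissa of convergence of the transform of a nonnegative function is a singular point. If $s_0$ were finite, it would thus be a pole of $w$, with $\ell$ real and $\ell K=\lim_{s\downarrow s_0}(s-s_0)^l\hat g(s)\ge0$. This contradicts (F2). Hence $wK$ is entire, and (F1) then shows that $w$ has no poles.

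The set $\calN$ has $O(\sqrt\rho)$ points of modulus at most $\rho$. So there are circles centred at $0$ whose radii, and whose distances to $\calN$, tend to infinity. Lemma \ref{est}(ii) and the maximum principle give $w=0$, hence $p=0$. The values of $p_j$ on $\calN_j$ are the cosine coefficients of $\psi_j$. Therefore $\psi=0$.
\end{proof}

Our upper bounds use the following B\'ezout condition.
\begin{itemize}
\item[{\bf(B)}] There are matrices $\mathsf P,\mathsf Q$, whose entries are real polynomials in $\varphi_1,\dots,\varphi_M$, such that $\Delta\mathsf P+K\mathsf Q=I$.
\end{itemize}
It implies (F1), and it holds in two cases that we need.
\begin{itemize}
\item[(a)] The rods are identical and $(\B,K)$ satisfies the Kalman condition. Indeed, $I=\sum_l\B^lKG_l$ for suitable matrices $G_l$, and $\B^l-\varphi^l$ is divisible by $\varphi-\B$.
\item[(b)] $K=e_1$, $\B_{j+1,j}=1$ for $j<M$, and $\B_{ij}=0$ for $i>j+1$. Indeed, $K$ and the first $M-1$ columns of $\Delta$ form a triangular matrix of determinant $\pm1$.
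\end{itemize}

We use (B) through the flatness method of \cite{LMR,MRR}. Substitute $\partial_t$ for $s$ in the series $\varphi_j=\sum_kr_j^{2k+2}/(2k+1)!$ and $\cosh(r_jx)=\sum_kx^{2k}r_j^{2k}/(2k)!$. The resulting series converge on Gevrey functions of order $3/2$. They define commuting operators that preserve this class and do not enlarge supports. If $y$ is in this class and $\Delta(\partial_t)y=Ku$, then $z=\calC(\partial_t)y$ satisfies the equation and the boundary conditions in \eqref{net}.

\begin{lemma}\label{flat}
Assume {\rm(B)} and let $T>0$. Every $h\in X$ is steered to zero in time $T$ by a signed control $u_h$ supported in $[T/3,2T/3]$, with $\|u_h\|_\infty\le C_T\|h\|$.
\end{lemma}

\begin{proof}
The free solution $z^0(t)=\calT(t)h$ is analytic in $t>0$ with values in $H^2(0,1)^M$. On compact intervals its Cauchy bounds are proportional to $\|h\|$. By the equation, $z^0(t,\cdot)$ extends to an even entire function. Its Taylor series reads $z^0=\calC(\partial_t)y^0$ with $y^0(t):=z^0(t,0)$, so $\Delta(\partial_t)y^0=0$.

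Take a Gevrey cutoff $\chi$ of order $3/2$, equal to $1$ for $t\le T/3$ and to $0$ for $t\ge2T/3$. Then $w:=\Delta(\partial_t)(\chi y^0)$ is supported in $[T/3,2T/3]$. Put
$$
y:=\chi y^0-\mathsf P(\partial_t)w,\qquad u_h:=\mathsf Q(\partial_t)w.
$$
By (B), $\Delta(\partial_t)y=Ku_h$. The solution $\calC(\partial_t)y$ equals $z^0$ before $T/3$ and vanishes after $2T/3$. The bound on $u_h$ follows from the Cauchy bounds.
\end{proof}

Let $\one:=(1,\dots,1)^\top\in\R^n$. For an $\R^n_+$-valued measure $\nu$, write $|\nu|:=\sum_i\nu_i$ and $\hat\nu(s):=\int e^{-st}d\nu(t)$.

\begin{lemma}\label{upper}
Assume {\rm(B)}, and let $a\ge1$ satisfy $d(-a)\ge R$. Let $\nu\ge\one\delta_0$ be a finite, compactly supported $\R^n_+$-valued measure on $[0,\infty)$ such that $H\hat\nu$ has no pole in $\re s>-a$. Then
$$
E(T)\le Ce^{-a(T-1)}\int e^{at}\,d|\nu|(t),\qquad T\ge1,
$$
where $C$ depends only on the network.
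\end{lemma}

\begin{proof}
Let $v$ be the convolution of $\nu$ with the indicator function of $[0,1]$. For $\|h\|\le1$, take $u_h$ from Lemma \ref{flat} with time $1$. The control $u_h+Cv$ is positive for a fixed $C$, and it leads to the state $C\Phi_Tv$. By Laplace inversion,
$$
\Phi_Tv=\frac1{2\pi i}\int_{\re s=\omega}e^{sT}\,\frac{1-e^{-s}}{s}\,H(s)\hat\nu(s)\,ds
$$
for large $\omega$. By Lemma \ref{est}(ii), the integrand is $O(|\im s|^{-3/2})$ in vertical strips, so we may move the line to $\re s=-a$. There its norm is at most $Ce^{-a(T-1)}(1+|\im s|)^{-3/2}\int e^{at}d|\nu|$.
\end{proof}

\section{Proof of the main results}\label{S4}

The remaining lower bounds share one setting. Let $h_*:=\Phi_1\one$, let $u$ be any positive control on $(0,T)$, and let $z(T)=\calT(T)h_*+\Phi_Tu$. By homogeneity, it suffices to bound $\|z(T)\|$ from below, uniformly in $u$.

The state $z(T)$ is reached from rest by the control $\one$ on $(-1,0)$ followed by $u$. Let $\mu$ be this control in reversed time, that is, the measure with density $u(T-t)$ on $(0,T)$ and $\one$ on $(T,T+1)$. Put
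$$
F(s):=\int e^{st}\,d|\mu|(t),\qquad f:=\log F|_\R,\qquad v(x,L):=f'(x+L)-f'(x-L).
$$
The function $f$ is convex, and
\begin{equation}\label{f}
0\le f'\le T+1,\qquad f(x)\ge(T+1)x\quad(x\le0).
\end{equation}
Consequently, for disjoint intervals $[x_k-L_k,x_k+L_k]$,
\begin{equation}\label{budget}
\sum_kv(x_k,L_k)\le T+1.
\end{equation}
When $n=1$, integrating \eqref{Z} from $-1$ to $T$ gives
\begin{equation}\label{ZF}
Z(T,s)=KF(s)-\Delta(s)Y(s)\qquad\text{with $Y$ entire.}
\end{equation}
No constant below depends on $T$ or $u$.

\subsection{Proof of Theorem \ref{T1}}

(i) For $n=1$, condition (F2) says that $\det\Delta$ has no real zero, since $\ell$ can be replaced by $-\ell$. As $\omega\to+\infty$,
$$
\det\Delta(-\omega^2)=\frac{(-\omega)^M}{\sqrt{c_1\cdots c_M}}\big(p(\omega)+O(1/\omega)\big),\qquad p(\omega):=\prod_j\sin\frac{\omega}{\sqrt{c_j}}.
$$
Suppose that some diffusivity has odd multiplicity, and let $c_*$ be the smallest such value. Then $p$ has a zero of odd order at $\pi\sqrt{c_*}$, so it takes both signs. Since $p$ is almost periodic, $\liminf p<0<\limsup p$ at $+\infty$. Hence $\det\Delta$ has real zeros for every $\B$, and Proposition \ref{test} excludes controllability.

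Conversely, number the rods so that $c_{2i-1}=c_{2i}$. Take $K=e_1$, $\B_{j+1,j}=1$, $\B_{2i-1,2i}=-\gamma$, and all other entries zero. This is a directed path with a negative feedback in each pair. Case (b) gives (F1), and
$$
\det\Delta=\prod_i(\varphi_{2i-1}\varphi_{2i}+\gamma).
$$
The functions $\varphi_{2i-1}$ and $\varphi_{2i}$ are positive for large real $s$. They are translates of each other, so their difference is bounded on left half-lines by Lemma \ref{est}(iii). Since $ab\ge-(a-b)^2/4$, their product is bounded below on $\R$. Thus (F2) holds for large $\gamma$.

(ii) Fix $j$ with $K_j\ne0$. Put $x_k:=-q_j-c_j\pi^2k^2$ and $g:=e_j^\top\Delta^{-1}K$, and let $\rho\ge R$. For large $k$, the disc of radius $(2M+1)\rho$ about $x_k$ contains at most one point of each $\calN_i$. Hence one of the $M$ circles $|s-x_k|=2\rho,4\rho,\dots,2M\rho$ is at distance at least $\rho$ from $\calN$. Call it $\Gamma_k$.

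On $\Gamma_k$, Lemma \ref{est} gives $\varphi^{-1}=O(\rho^{-1})$ and $\Delta^{-1}=\varphi^{-1}+O(\rho^{-2})$. Since $\varphi_j'(x_k)=(-1)^k/(2c_j)$, we get
$$
\frac1{2\pi i}\oint_{\Gamma_k}g\,ds=2(-1)^kc_jK_j+O(1/\rho),\qquad \oint_{\Gamma_k}|g|\,|ds|\le C.
$$
Fix $\rho$ so large that the first expression has modulus at least $c_j|K_j|$.

Let $L\ge4M\rho$, suppose that $v(x_k,L)\le1/L$, and put $\alpha:=f'(x_k-L)$. By \eqref{ZF} and Cauchy's theorem,
$$
\oint_{\Gamma_k}g(s)F(s)e^{-\alpha(s-x_k)}\,ds=\oint_{\Gamma_k}e_j^\top\Delta(s)^{-1}Z(T,s)e^{-\alpha(s-x_k)}\,ds.
$$
By Lemma \ref{tilt}, the left side is $F(x_k)\big(\oint_{\Gamma_k}g\,ds+O(\rho/L)\big)$. By \eqref{f} and Lemma \ref{est}(iii), the right side has modulus at most $Ce^{CT}\|z(T)\|$. Fixing $L$ large, we obtain
$$
e^{(T+1)x_k}\le F(x_k)\le Ce^{CT}\|z(T)\|.
$$
Choose $k_0$ such that all of the above applies for $k\ge k_0$ and the intervals $[x_k-L,x_k+L]$, $k\ge k_0$, are disjoint. By \eqref{budget}, the condition $v(x_k,L)\le1/L$ holds for some $k$ with $k_0\le k\le k_0+L(T+1)$. For this $k$ we have $|x_k|\le C(1+T)^2$, and the result follows. \qed

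\subsection{Proof of Theorem \ref{T2}}

Multiplying $z$ and $u$ by $e^{qt}$ and rescaling time shows that $E_{c,q}(T)=e^{-qT}E_{1,0}(cT)$. So we assume that $c=1$ and $q=0$, and we regard $\varphi(s)=\sqrt s\sinh\sqrt s$ as a scalar. It maps $\R$ onto $\R$. Being entire of order $1/2$, it also maps $\C$ onto $\C$. Thus (F1) and (F2) are exactly Brammer's conditions for $(\B,K)$, and Proposition \ref{test} gives the first assertion and (iii). Below, $K^i$ denotes the $i$th column of $K$.

\medskip
\emph{Step 1: the case $\theta=0$.}
Call $u$ a \emph{loop} on $(0,T)$ if $Ku=\Delta(\partial_t)y$, where $u$ and $y$ are Gevrey of order $3/2$ with compact support in $(0,T)$. Loops form a vector space and satisfy $\Phi_Tu=0$. Let $J$ be the set of indices $i$ such that, for every $T>0$, some positive loop on $(0,T)$ has $u_i\not\equiv0$. Fix $T$. Adding such loops on $(0,T/10)$ and convolving with a nonnegative Gevrey bump, we get a positive loop $u^*$ on $(0,T)$ with $u^*_i>0$ on $[T/3,2T/3]$ for all $i\in J$. Put
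$$
V:=\operatorname{span}\{\B^lK^i:\ l\ge0,\ i\in J\}.
$$

Suppose that $p\in\R^n_+$ and $Kp\in V$. Write $Kp=\sum_l\B^lKg_l$, with vectors $g_l$ supported in $J$. Let $w\ge0$ be a nonzero Gevrey bump supported in $[T/3,2T/3]$. Since $\varphi-\B$ divides $\B^l-\varphi^l$, the control $pw-\sum_lg_l\varphi(\partial_t)^lw$ is a loop. Adding a large multiple of $u^*$ makes it positive. As $T$ was arbitrary, $p$ is supported in $J$.

If $V\ne\R^M$, separation in $\R^M/V$ therefore gives a row $\ell\ne0$ that vanishes on $V$ and has $\ell K^i>0$ for all $i\notin J$. Then $\ell e^{t\B}K\ge0$ for small $t\ge0$, which contradicts $\theta=0$. So $V=\R^M$, and Lemma \ref{flat} applies using only the inputs in $J$. Adding a large multiple of $u^*$ to $u_h$ proves (i).

\medskip
\emph{Step 2: the clusters.}
From now on $0<\theta<\infty$. Put $a_k:=\pi^2k^2$. Locally uniformly in $\zeta$,
$$
\varphi(-a_k+\zeta)-(-1)^k\zeta/2\to0\qquad(k\to\infty).
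$$
For large $k$, the map $\zeta\mapsto\varphi(-a_k+\zeta)$ is therefore univalent on $|\zeta|<2R$, and its inverse is defined on the disc of radius $R/2>\|\B\|$. Applying this inverse to $\B$ gives a real matrix $A_k$. With $S_k:=A_k-a_kI$,
$$
\varphi(S_k)=\B,\qquad \|A_k\|\le R,\qquad A_k-2(-1)^k\B\to0.
$$
Define $\xi_k(t):=\int_0^1\cosh\big(\sqrt{S_k}(1-x)\big)z(t,x)\,dx$. The computation leading to \eqref{Z} gives
\begin{equation}\label{xi}
\dot\xi_k=S_k\xi_k+Ku,\qquad |\xi_k(t)|\le C\|z(t)\|.
\end{equation}
The bound is uniform in $k$, by Cauchy's formula on $|s+a_k|=2R$ and Lemma \ref{est}(iii).

For a compactly supported measure $\nu$, we also have
\begin{equation}\label{kill}
\int e^{-tS_k}K\,d\nu(t)=0\quad\Longrightarrow\quad H\hat\nu\text{ has no pole in }|s+a_k|<R.
\end{equation}
Indeed, $(\varphi(s)-\varphi(S_k))^{-1}(s-S_k)$ is holomorphic in this disc by univalence. Under the hypothesis,
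$$
(s-S_k)^{-1}K\hat\nu(s)=\int(s-S_k)^{-1}\big(e^{-st}-e^{-tS_k}\big)K\,d\nu(t),
$$
and this function is entire.

\medskip
\emph{Step 3: the lower bound in \eqref{cubic}.}
A \emph{null measure} is a nonzero, finite, compactly supported $\R^n_+$-valued measure $\nu$ with $\int e^{t\B}K\,d\nu(t)=0$. Take $V$ and $J$ from Lemma \ref{finite}(ii), and let $Q$ be the orthogonal projection onto $V^\perp$. Then $Qz$ solves a network of identical rods with coupling $Q\B|_{V^\perp}$ and input columns $QK^i$, $i\notin J$. Its residual is at most $E(T)$. Passing to this network and keeping the number $\theta$, we may assume in this step that no null measure is carried by an interval of length less than $\theta$.

Fix $0<\sigma<\theta/2$. We claim that there are $L,\delta>0$ and $k_0$ such that
\begin{equation}\label{claim}
\Big|\int e^{tA_k}K\,d\nu(t)\Big|\ge\delta
\end{equation}
whenever $k\ge k_0$, $\nu\ge0$, $|\nu|(\R)=1$ and $\int e^{L\dist(t,[0,\sigma])}d|\nu|\le3$. Otherwise there is a sequence of counterexamples with $L\to\infty$, $k\to\infty$ and $\delta\to0$. Along a subsequence, $k$ has constant parity and the measures converge weakly to a measure $\nu_\infty$ of mass one on $[0,\sigma]$. The exponential moment bound lets us pass to the limit, so $\int e^{\pm2t\B}K\,d\nu_\infty=0$ for one choice of sign. The image of $\nu_\infty$ under $t\mapsto\pm2t$ is then a null measure on an interval of length $2\sigma<\theta$. This contradiction proves the claim.

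Enlarge $k_0$ so that the intervals $[-a_k-L,-a_k+L]$, $k\ge k_0$, are disjoint. By \eqref{budget}, there is a first $k\ge k_0$ with $v(-a_k,L)\le\sigma$. Let $\alpha$ and $\mu_x$ be as in Lemma \ref{tilt}, with $x=-a_k$. By \eqref{xi},
$$
\xi_k(T)=\int e^{tS_k}K\,d\mu(t)=e^{f(-a_k)}e^{\alpha A_k}\int e^{tA_k}K\,d\mu_x(t).
$$
Lemma \ref{tilt} shows that \eqref{claim} applies to $\mu_x$. Hence
$$
C\|z(T)\|\ge\delta e^{-R(T+1)}e^{f(-a_k)}.
$$
By the minimality of $k$, we have $f'\le T+1-\sigma(j-k_0)$ on $[-a_{j+1},-a_j]$ for $0\le j<k$. Since $f(0)\ge0$,
$$
-f(-a_k)\le\pi^2\sum_{j\ge0}(2j+1)\big(T+1-\sigma(j-k_0)\big)_+=\frac{\pi^2T^3}{3\sigma^2}+O(1+T^2).
$$
Thus $E(T)>0$ for all $T$. Letting $\sigma\uparrow\theta/2$ gives
$$
\liminf_{T\to\infty}T^{-3}\log E(T)\ge-\frac{4\pi^2}{3\theta^2}.
$$

\medskip
\emph{Step 4: the upper bound in \eqref{cubic}.}
We return to the original network, which satisfies (B). Fix $\tau>\theta/2$ and $\eta>0$ with $\tau-\eta>\theta/2$. Take $\delta$ from Lemma \ref{finite}(i) with $\tau'=\tau-\eta$. Applying that lemma column by column gives a constant $C_1$ with the following property. For all large $k$ and all $\widetilde K$ with $\|\widetilde K-K\|\le\delta$, there is an $n\times n$ matrix function $U_k$, with nonnegative entries and support in $[0,\tau-\eta]$, such that $\|U_k\|_{L^1}\le C_1$ and
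\begin{equation}\label{W}
\int e^{-tS_k}\widetilde K\,dW_k(t)=0,\qquad W_k:=e^{-a_kt}\big(I\delta_0+U_k\,dt+I\delta_\tau\big).
\end{equation}
Choose $\varepsilon>0$ with $\|K\|(e^{2\varepsilon}-1)\le\delta$. Then choose $k_0$ such that $a_{k_0+1}-a_{k_0}>2R$ and, for all $k>k_0$, Step 2 and the above property apply and
\begin{equation}\label{small}
(1+C_1)\sum_{0\le j<k}e^{-\eta(a_k-a_j-R)}\le\varepsilon.
\end{equation}

We first treat the low modes. Put $a_*:=a_{k_0}+R$, and let $\Pi$ be the spectral projection of $\calA$ for the finitely many eigenvalues with $\re s>-a_*$. Then $\xi=\Pi z$ solves a real finite-dimensional system $\dot\xi=S_*\xi+K_*u$, and $H(s)-(s-S_*)^{-1}K_*$ has no pole in $\re s>-a_*$. The union of the reachable cones of this system is dense and convex, so it is the whole space. The cones increase with time, so the cone at some time $D$ is already the whole space. For $T_0>D$, we can therefore find a nonnegative matrix function $U_*$ on $[0,D]$ such that
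$$
\int e^{-tS_*}K_*\,dW_{k_0}(t)=0,\qquad W_{k_0}:=I\delta_0+U_*\,dt+e^{-a_*T_0}I\delta_{T_0}.
$$
Since $e^{-T_0(S_*+a_*)}$ is bounded as $T_0\to\infty$, we can keep $\|U_*\|_{L^1}$ bounded as well. Since $a_{k_0+1}-R>a_*$, we can then fix $T_0$ with
\begin{equation}\label{small0}
(1+\|U_*\|_{L^1})\,e^{a_*T_0-(a_k-R)(T_0-D)}\le\varepsilon\qquad(k>k_0).
\end{equation}
As in \eqref{kill}, $H\widehat W_{k_0}$ has no pole in $\re s>-a_*$.

We now choose $W_k$ for $k>k_0$ by induction. Let $P_{k-1}:=W_{k_0}*\dots*W_{k-1}$. Write each factor as $W_j=w_jI\delta_{\tau_j}+W_j'$, where $w_jI\delta_{\tau_j}$ is its last atom. Expand the convolution and use $\|e^{tS_k}\|\le e^{-(a_k-R)t}$ for $t\ge0$. This gives
$$
\int e^{-tS_k}K\,dP_{k-1}(t)=\Big(\prod_{j=k_0}^{k-1}w_je^{-\tau_jS_k}\Big)\widetilde K_k,
$$
where
$$
\|\widetilde K_k-K\|\le\|K\|\Big(\prod_{j=k_0}^{k-1}(1+\varepsilon_{kj})-1\Big),\qquad
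\varepsilon_{kj}:=\frac1{w_j}\int e^{-(a_k-R)(\tau_j-t)}\,d\|W_j'\|(t).
$$
For $j>k_0$, the number $\varepsilon_{kj}$ is at most the $j$th term on the left of \eqref{small}. For $j=k_0$, it is at most the left side of \eqref{small0}. Hence $\|\widetilde K_k-K\|\le\delta$, and we take $W_k$ from \eqref{W} with $\widetilde K=\widetilde K_k$. The prefactor of $\widetilde K_k$ commutes with $S_k$, so
$$
\int e^{-tS_k}K\,dP_k(t)=0.
$$

Let $N>k_0$, $\nu:=P_N\one$ and $a:=a_N+R$. Then $\nu\ge\one\delta_0$. For $k_0\le k\le N$, the transform $\hat\nu$ equals $\widehat P_k$ times an entire vector. By Lemma \ref{est}(ii), \eqref{kill} and the choice of $W_{k_0}$, the function $H\hat\nu$ has no pole in $\re s>-a$. Moreover,
$$
\int e^{at}\,d|\nu|\le Ce^{aT_0}\prod_{k=k_0+1}^N(2+C_1)e^{(a-a_k)\tau}.
$$
For large $T$, take the largest $N$ with $1+T_0+(N-k_0)\tau\le T$. Lemma \ref{upper} yields
$$
\log E(T)\le-\tau\sum_{k=k_0+1}^Na_k+O(N)=-\frac{\pi^2T^3}{3\tau^2}+O(T^2).
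$$
Letting $\tau\downarrow\theta/2$ completes the proof. \qed

\section{Application: heat conduction rings}\label{S5}

We close the directed path of \cite{El} by one negative feedback. Let $M\ge2$, $\gamma>0$ and $q_1=\dots=q_M$, and take the boundary conditions
\begin{equation}\label{ring}
\partial_xz_1(t,1)=u(t)-\gamma z_M(t,0),\qquad \partial_xz_{j+1}(t,1)=z_j(t,0)\quad(j<M).
\end{equation}
The diffusivities are arbitrary. Their resonances enter through the integer
$$
m:=\min_i\#\big\{j:\ \sqrt{c_i/c_j}\in\N\big\}\in\{1,\dots,M\}.
$$

\begin{theorem}\label{T3}
The ring \eqref{ring} is approximately controllable with respect to positive controls if and only if every diffusivity occurs an even number of times. In that case there is $C>0$ such that, for all large $T$,
$$
C^{-1}T^{1+2m/M}\le-\log E(T)\le CT^{1+2m/M}.
$$
\end{theorem}

\begin{proof}
We may assume that $q_j=0$. Condition (B) holds by case (b), and $\det\Delta=\prod_j\varphi_j+\gamma$. If all multiplicities are even, then $\prod_j\varphi_j\ge0$ on $\R$, so (F2) holds. The first assertion follows from Proposition \ref{test} and Theorem \ref{T1}(i). Put $\kappa:=M/m-1$.

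\emph{Lower bound for $E(T)$.}
We use the setting of Section \ref{S4}. Let $i$ attain the minimum defining $m$, and put
$$
\beta_j:=\sqrt{c_i/c_j},\qquad J:=\{j:\beta_j\in\N\},\qquad x_k:=-c_i\pi^2k^2.
$$
Let $\mathcal K$ be the set of $k\ge1$ with $|\sin\pi k\beta_j|\ge\frac12|\sin\pi\beta_j|$ for all $j\notin J$. It has bounded gaps, by almost periodicity.

Let $\rho>0$, and consider the circle $|s-x_k|=\rho k^{-\kappa}$ for large $k\in\mathcal K$. On it, Lemma \ref{est}(i) gives $|\varphi_j|\ge\rho k^{-\kappa}/C$ for $j\in J$. For $j\notin J$, we have $|\varphi_j(x_k)|=\pi k\beta_j|\sin\pi k\beta_j|$, so Lemma \ref{est}(iii) gives $|\varphi_j|\ge k/C$. Thus $|\prod_j\varphi_j|\ge\rho^m/C$, with $C$ independent of $\rho$. Fix $\rho$ with $\rho^m/C>\gamma$. By Rouch\'e's theorem, $\det\Delta$ has a zero $\lambda_k$ inside the circle.

The row $\ell=(1,\varphi_1,\varphi_1\varphi_2,\dots,\varphi_1\cdots\varphi_{M-1})(\lambda_k)$ satisfies $\ell\Delta(\lambda_k)=0$ and $\ell K=1$. By \eqref{ZF}, $|F(\lambda_k)|\le Ck^M\|z(T)\|$.

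Put $L_k:=34\rho k^{-\kappa}$. The sum of $1/L_k$ over $k\in\mathcal K$, $k\le N$, grows like $N^{M/m}$. By \eqref{budget}, one of the indices $k$ under consideration satisfies $k\le C(1+T)^{m/M}$ and $v(x_k,L_k)\le1/L_k$. For this $k$, Lemma \ref{tilt} and \eqref{f} give
$$
|F(\lambda_k)|\ge\tfrac12e^{-\rho(T+1)}e^{(T+1)x_k}.
$$
Therefore $\|z(T)\|\ge\exp\big(-C(1+T)^{1+2m/M}\big)$.

\emph{Upper bound for $E(T)$.}
By Lemma \ref{est}(ii), the zeros of $\det\Delta$ lie in a half-strip that contains $\calN$. On this half-strip, $|\varphi_j'|\le C_0$ for all $j$. Let $\lambda$ be a zero and $b:=|\im\lambda|>0$. If $|\varphi_j(\lambda)|\ge2MC_0b$ for all $j$, then
$$
\Big|\prod_j\frac{\varphi_j(\re\lambda)}{\varphi_j(\lambda)}-1\Big|\le e^{1/2}-1<1.
$$
This is impossible, because the product equals $-\gamma^{-1}\prod_j\varphi_j(\re\lambda)\le0$. By Lemma \ref{est}(i), $\lambda$ is therefore within $Cb$ of a point of $\calN$. At least $m$ of the functions $\varphi_j$ vanish at that point, so $\gamma\le Cb^m(1+|\lambda|)^{(M-m)/2}$. That is,
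\begin{equation}\label{imag}
|\im\lambda|^{-1}\le C(1+|\lambda|)^{\kappa/2}.
\end{equation}

For $a\ge1$, let $\Lambda_a$ be the list of zeros with $\re\lambda>-a$ and $\im\lambda>0$, repeated according to multiplicity. Since $|\det\Delta(s)|\le Ce^{C\sqrt{|s|}}$, Jensen's formula gives $\#\Lambda_a\le C\sqrt a$. Put $t_\lambda:=\pi/\im\lambda$, and let $\nu$ be the convolution of the measures
$$
\delta_0+e^{t_\lambda\re\lambda}\delta_{t_\lambda},\qquad\lambda\in\Lambda_a.
$$
These are the two-impulse filters of input shaping \cite{SS}. The transform of each factor vanishes at $\lambda$ and $\bar\lambda$. Hence $H\hat\nu$ has no pole in $\re s>-a$.

By \eqref{imag}, $D:=\sum_{\Lambda_a}t_\lambda\le Ca^{M/(2m)}$. Since $\re\lambda\le R$, we also have $\int e^{at}d\nu\le2^{C\sqrt a}e^{(a+R)D}$. For large $T$, choose $a$ comparable to $T^{2m/M}$ with $D\le T/2$ and $d(-a)\ge R$. This is possible because $\calN$ has only $O(\sqrt a)$ points in $[-2a,-a]$. Lemma \ref{upper} now gives
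$$
\log E(T)\le-a(T-1)+(a+R)T/2+C\sqrt a\le-aT/4.\qedhere
$$
\end{proof}

\begin{example}
Let $1\le p\le p'$ be integers. Take a ring with $2p$ rods of diffusivity $1$ and $2(p'-p)$ rods of diffusivity $4$. Then $m=2p$ and $M=2p'$, so the exponent in Theorem \ref{T3} is $1+2p/p'$. Every rational number in $(1,3]$ has this form. By Theorem \ref{T1}(ii), no single-input network has an exponent larger than $3$.
\end{example}

\begin{example}
For a ring of two identical rods, $e^{t\B}K=(\cos\sqrt\gamma t,\ \gamma^{-1/2}\sin\sqrt\gamma t)^\top$. Hence $\theta=\pi/\sqrt\gamma$, and Theorem \ref{T2} gives
$$
E(T)=\exp\Big(-\big(\tfrac43+o(1)\big)\gamma c^3T^3\Big).
$$
Here the first component of $H(s)$ is $\cosh(r\,\cdot)\varphi/(\varphi^2+\gamma)$, which is positive for all real $s>-q$. So the cones $H(s)\R_+$ have a common nonzero polar vector, although the ring is controllable. The real-frequency condition of \cite[Theorem 2.1]{El} is therefore not necessary. This is why we work with Proposition \ref{test}.
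\end{example}

\section{Conclusions}

With a single positive input, approximate controllability of \eqref{net} requires paired diffusivities and never holds in a fixed time. For identical rods and any number of inputs, the finite-dimensional time $\theta$ decides controllability. When $0<\theta<\infty$, it also gives the exact constant in the cubic law. For the rings of Section \ref{S5} with different diffusivities, we have found the exponent but not the constant. We have not determined the rates for several inputs acting on different rods.

\appendix
\section{Two technical lemmas}

The first lemma is the exponential tilting estimate familiar from large deviations. We keep the notation $\mu,F,f,v$ of Section \ref{S4}.

\begin{lemma}\label{tilt}
Let $x\in\R$, $L>0$, $\alpha:=f'(x-L)$ and $v:=v(x,L)$. Let $\mu_x$ be the image of $e^{xt-f(x)}d\mu(t)$ under $t\mapsto t-\alpha$. Then $|\mu_x|$ is a probability measure, and
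$$
\int e^{L\dist(t,[0,v])}\,d|\mu_x|(t)\le3.
$$
If $v\le1/L$ and $|\zeta|\le L/2$, then
$$
\Big|\frac{F(x+\zeta)e^{-\alpha\zeta}}{F(x)}-1\Big|\le\frac{17|\zeta|}{L}.
$$
\end{lemma}

\begin{proof}
By the convexity of $f$,
\begin{align*}
\int e^{L(t-v)}d|\mu_x|&=e^{f(x+L)-f(x)-Lf'(x+L)}\le1,\\
\int e^{-Lt}d|\mu_x|&=e^{f(x-L)-f(x)+Lf'(x-L)}\le1.
\end{align*}
The first bound follows, since $e^{L\dist(t,[0,v])}\le1+e^{L(t-v)}+e^{-Lt}$. If $v\le1/L$, it gives $\int e^{L|t|}d|\mu_x|\le3e$. The quotient in the statement equals $\int e^{\zeta t}d|\mu_x|$, and
$$
|e^{\zeta t}-1|\le|\zeta t|e^{L|t|/2}\le\frac{2|\zeta|}{L}e^{L|t|}.
$$
Since $6e<17$, the second bound follows.
\end{proof}

\begin{lemma}\label{finite}
Let $0<\theta<\infty$.
\begin{itemize}
\item[(i)] For $\tau'>\theta/2$ there are $\delta,C>0$ with the following property. Let $A$ be a real matrix within $\delta$ of $2\B$ or of $-2\B$, and let $\widetilde K$ be a real matrix within $\delta$ of $K$. Then every $\xi\in\R^M$ equals $\int_0^{\tau'}e^{-tA}\widetilde Ku(t)\,dt$ for some $u\ge0$ with $\|u\|_{L^1}\le C|\xi|$.
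\item[(ii)] There are a $\B$-invariant subspace $V\ne\R^M$ and a proper subset $J$ of $\{1,\dots,n\}$, with $K^i\in V$ for $i\in J$, that have the following property. If a finite measure $\nu\ge0$ is carried by an interval of length less than $\theta$ and $\int e^{t\B}K\,d\nu\in V$, then $\nu_i=0$ for all $i\notin J$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $(A,\widetilde K)=(-2\B,K)$, these integrals fill $\R^M$ by the definition of $\theta$. The substitution $t\mapsto\tau'-t$ gives the same for $(2\B,K)$. In each case, fix $2M$ positive controls that produce the vectors $\pm e_j$. For nearby $(A,\widetilde K)$, the convex hull of the vectors they produce still contains a fixed ball about the origin. The claim follows by homogeneity.

(ii) Let $J$ be the set of $i$ such that some null measure, carried by an interval of length less than $\theta$, has a nonzero $i$th component. Put $V:=\operatorname{span}\{\B^lK^i:\ l\ge0,\ i\in J\}$.

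Translates and sums of null measures are null measures. Add one for each $i\in J$, translated to start at $0$, and convolve with the indicator function of a short interval. This gives $\sigma<\theta$ and a function $u^*\ge0$ on $[0,\sigma]$ with $\int_0^\sigma e^{t\B}Ku^*\,dt=0$. For each $i\in J$, the component $u_i^*$ has a positive lower bound on some interval $I_i$.

By analyticity, the vectors $e^{t\B}K^i$, with $i\in J$ and $t\in I_i$, span $V$. So every vector in $V$ equals $\int_0^\sigma e^{t\B}Ku\,dt$ for a bounded $u$, with $u_i$ supported in $I_i$ for $i\in J$ and $u_i=0$ otherwise. Adding a multiple of $u^*$ makes $u$ positive. Since $\sigma<\theta$, it follows that $V\ne\R^M$. The Kalman condition then shows that $J$ is a proper subset.

Finally, let $\nu\ne0$ be as in the statement. Since $V$ is invariant, we may translate its interval to start at $0$. Choose $u\ge0$ with $\int_0^\sigma e^{t\B}Ku\,dt=-\int e^{t\B}K\,d\nu$. Then $\nu+u\,dt$ is a null measure on an interval of length less than $\theta$. By the definition of $J$, we get $\nu_i=0$ for $i\notin J$.
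\end{proof}

\end{document}
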